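# Phase Transitions in Matrix Sensing: A Sharp Lower Bound, Extremal Priors, and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Maillard, Zdeborová and Krzakala determined the Bayes-optimal error of extensive-rank matrix sensing at all sample ratios outside a countable exceptional set. We determine when this restriction can be removed. We attach to the output channel an explicit function $\Gamma$ of one variable, and prove that the exceptional set is empty for every rotationally invariant prior if and only if $\Gamma$ is non-increasing. When it is not, every Wishart prior of small enough rank ratio has a first-order transition. The same function gives a prior-independent lower bound on the sample size needed to pass from one accuracy to another. For log-concave channels, going from negligible to near-perfect correlation costs a factor $2$ in samples, and this constant is optimal. We also construct a continuous activation whose exceptional set is infinite for every prior. The main tool is a sharp inequality for matrix denoising, for which low-rank signals are extremal. It follows from a majorization property of the noiseless Dyson flow.

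## 1 Introduction

### 1.1 Setting of the problem

A symmetric $d\times d$ matrix $S^\star$ is drawn from a rotationally invariant prior $P_0$ and observed through
$$Y_\mu=\varphi(\mathrm{Tr}[\Phi_\mu S^\star],A_\mu)+\sqrt\Delta\,Z_\mu,\qquad \mu=1,\dots,n .$$
The sensing matrices $\Phi_\mu$, the variables $A_\mu$ and the noises $Z_\mu\sim\mathcal N(0,1)$ are independent i.i.d. sequences. We fix $\Delta>0$, let $n/d^2\to\alpha$, and write $\rho=\lim d^{-1}\mathbb E\|S^\star\|^2$.

Two auxiliary problems govern this limit. The first is **matrix denoising**. For $G\sim\mathrm{GOE}(d)$ and $r>0$, let
$$\mathsf q(r)=\lim_{d\to\infty}\frac1d\,\mathbb E\big\|\mathbb E[S^\star\mid S^\star+r^{-1/2}G]\big\|^2,\qquad \mathsf c(r)=\sqrt{\mathsf q(r)/\rho},$$
and set $\mathsf q(0)=\mathsf q(0+)$. The minimal mean squared error (MMSE) is $\rho-\mathsf q(r)$, and $\mathsf c(r)$ is the best achievable correlation with $S^\star$.

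The second is a **scalar channel**. For $q\in[0,\rho]$ and independent standard Gaussians $V,W,Z$, let
$$z=\sqrt{2q}\,V+\sqrt{2(\rho-q)}\,W,\qquad Y=\varphi(z,A)+\sqrt\Delta\,Z,\qquad \Psi(q)=-h(Y\mid V),\tag{1}$$
where $h$ is differential entropy. This is the function $\Psi_{\rm out}$ of [XMZK25].

The prior enters the replica-symmetric functional $f_{\rm RS}$ of [XMZK25] through the denoising free entropy. By the I-MMSE relation, this free entropy equals $-\frac14-\frac14\int_0^r(\rho-\mathsf q)$. Hence $\inf_{r\ge0}f_{\rm RS}(q,r)$ is
$$F_\alpha(q)=\alpha\Psi(q)-R(q),\qquad R(q)=\frac14\sup_{r\ge0}\int_0^r\big(q-\mathsf q(s)\big)\,ds.\tag{2}$$
Let $D^\star$ be the set of $\alpha>0$ for which $F_\alpha$ has a unique maximizer $q^\star(\alpha)$ on $[0,\rho]$.

**Theorem 0** ([XMZK25, Section 2.3]). *Under the assumptions recalled in Section 2.1, the set $(0,\infty)\setminus D^\star$ is countable, and for $\alpha\in D^\star$,*
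$$d^{-2}\,\mathbb E\big\|S^\star\otimes S^\star-\mathbb E[S^\star\otimes S^\star\mid Y,\Phi]\big\|^2\longrightarrow\rho^2-q^\star(\alpha)^2 .$$

Every point outside $D^\star$ is a jump of $q^\star$, by Lemma 4(b) below. At such a point, letting $n/d^2$ converge slowly from below or from above gives different limiting errors. The conclusion of Theorem 0 therefore extends to all $\alpha$ exactly when there is no first-order transition.

### 1.2 Motivations and related work

The exceptional set goes back to the analysis of i.i.d. priors in [BKM+19]. There it is unavoidable even for the linear channel, and very sparse priors have all-or-nothing transitions [RXZ19].

For the Wishart prior and the linear channel, [MTM+24] observed numerically a unique fixed point of the *state evolution*
$$q_{k+1}=\mathsf q\big(4\alpha\Psi'(q_k)\big),\qquad q_0=0,\tag{3}$$
which describes their message-passing algorithm. See [ETB+24] for rectangular matrices, and [NLS26] for a rigorous state evolution with rank-one sensing matrices. We ask which channels have a unique fixed point for all priors, and how abruptly learning can occur.

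The optimal denoiser and its error are known [BABP16, TEK+22, PBM24]. So is the rank-one curve that appears below as the extremal case [BGN11], and [MTM+24] computed the corresponding small-width limit of linear sensing. Our contribution is an inequality showing that this curve constrains every other spectrum.

Our proof uses the Dyson flow without its noise term. Its convergence to free convolution is known [VW22], as is its relation to the Calogero–Moser system [OP83, Men17]. The closest work in method is [GSS26], which derives the free Stam and entropy power inequalities from finite systems of polynomial roots. To our knowledge, the majorization in Lemma 1(c) and the inequality of Theorem 1(i) are new.

### 1.3 Main contributions

We prove a sharp inequality for matrix denoising (Theorem 1), and deduce a lower bound on the sample complexity of matrix sensing (Theorem 2). We then characterize the channels for which Theorem 0 needs no exceptional set (Theorem 3). Finally, we show that "countable" cannot be improved to "finite" for any prior (Theorem 4).

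### 1.4 Notations

We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(0,1)$. The vector $\lambda(X)$ lists the eigenvalues of $X$ in decreasing order, or its singular values in the rectangular model. Their empirical law is $\mu_X$. A $\mathrm{GOE}(d)$ matrix has entries of variance $(1+\delta_{ij})/d$.

## 2 Main results and applications

### 2.1 Assumptions

**Prior.** We call $P_0$ *regular* if it is invariant under orthogonal conjugation and $\mathbb E\,W_2(\mu_S,\mu_0)^2\to0$, where $\mu_0$ is compactly supported and is not a point mass. Here $W_2$ is the Wasserstein distance.

For $\kappa\in(0,1)$, let $\mathcal W_\kappa$ be the law of $BB^\top$, where $B$ is a $d\times\lceil\kappa d\rceil$ standard Gaussian matrix, rescaled to have limiting second moment $\rho$.

**Channel.** We assume that $\mathbb E\,\varphi(z,A)^2<\infty$ in (1). We also assume that the channel is *informative*, meaning that $Y$ is not independent of $z$.

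Our theorems on $\mathsf q$, (2) and (3) need nothing more. They become statements on the sensing MMSE through Theorem 0, whose additional assumptions are as follows [XMZK25, Section 2.1]:

- The prior is a trace ensemble with a strongly convex potential, or a Wishart ensemble with $\kappa\neq1$. These priors are regular.
- The matrices $\Phi_\mu$ have the first two moments of the GOE and satisfy a one-dimensional central limit theorem, uniformly on operator-norm balls. Examples are GOE matrices and $(xx^\top-I_d)/\sqrt d$ with Gaussian $x$.
- The activation is almost everywhere continuous, and its output has a uniformly bounded moment of some order larger than $2$.

### 2.2 A sharp inequality for matrix denoising

**Theorem 1** (Low rank is extremal).

*(i) For a regular prior, $\mathsf q$ is well defined, continuous and non-decreasing, with $\rho-\mathsf q(r)\le1/r$. Moreover,*
$$r\longmapsto r\,\big(1-\mathsf c(r)\big)\quad\text{is strictly increasing on }[0,\infty).$$

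*(ii) For the prior $\mathcal W_\kappa$ and every $\ell>0$, we have $\mathsf c(\kappa\ell/\rho)\to(1-1/\ell)_+$ as $\kappa\to0$.*

Thus multiplying the signal-to-noise ratio by $K>1$ always divides $1-\mathsf c$ by less than $K$. By (ii), the factor $K$ is approached at every level of accuracy. There is no such inequality for i.i.d. priors: for a Rademacher prior, $1-\mathsf c(r)$ decays exponentially.

### 2.3 A lower bound on the sample complexity

Define the following function, which depends only on the channel and on $\rho$:
$$\Gamma(c)=(1-c)\,\Psi'(\rho c^2),\qquad c\in[0,1).$$

**Theorem 2** (Cost of improving the correlation).

*(i) Consider a regular prior. Let $\alpha_1<\alpha_2$, and let $\rho c_i^2$ maximize $F_{\alpha_i}$, with $c_i\ge0$. Then $c_1\le c_2<1$ and*
$$\alpha_2\,\Gamma(c_2)\ \ge\ \alpha_1\,\Gamma(c_1).\tag{4}$$

*(ii) Suppose that $\Gamma$ is non-increasing, and let $c\in(0,1)$. For small $\kappa$, the prior $\mathcal W_\kappa$ satisfies $q^\star(\alpha_\kappa)=\rho c^2$ at some $\alpha_\kappa$, and $\alpha_\kappa/\kappa\to1/(4\rho\,\Gamma(c))$. Hence (4) is sharp for all $0<c_1<c_2<1$.*

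### 2.4 The exceptional set

**Theorem 3** (Exact criterion). *Fix $\rho$ and the channel.*

*(i) Suppose that $\Gamma$ is non-increasing. Then $D^\star=(0,\infty)$ for every regular prior with second moment $\rho$. Moreover, $q^\star$ is continuous, and for every $\alpha$ the recursion (3) converges to $q^\star(\alpha)$.*

*(ii) Otherwise, for all small enough $\kappa$, the prior $\mathcal W_\kappa$ has a point $\alpha_0\notin D^\star$. For $\alpha$ in some interval $(\alpha_0,\alpha_0+\varepsilon)$, the recursion (3) stays bounded away from all maximizers of $F_\alpha$.*

The interval in (ii) is a hard phase in the sense of state evolution. We do not claim a lower bound against all efficient algorithms.

**Theorem 4** (Infinitely many transitions). *Let*
$$\varphi(z)=\sum_{k\ge1}2^{-k^2}\cos\big(4^{k^2}z\big).$$
*For every $\Delta>0$ and every regular prior, $(0,\infty)\setminus D^\star$ is unbounded.*

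This activation is bounded and continuous, so it is covered by Theorem 0.

### 2.5 Generalization to the rectangular model

Let $S^\star\in\mathbb R^{d\times L}$, with $d\le L$ and $d/L\to\beta\in(0,1]$. A prior is now *regular* if it is invariant under left and right multiplication by orthogonal matrices, and $\mu_S$ converges as above to a compactly supported $\mu_0\ne\delta_0$.

As in [XMZK25, Section 2.4], $G$ has i.i.d. entries of variance $1/\sqrt{dL}$, squared norms are divided by $\sqrt{dL}$, and $n/(dL)\to\alpha$. The factors $2$ disappear from (1), and $4$ becomes $2$ in (2) and (3).

**Theorem 5.** *Theorems 1(i), 2(i), 3(i) and 4 hold in the rectangular model for every $\beta$. If $\beta=1$, the parts (ii) hold as well, with $BB^\top$ replaced by $B_1B_2^\top$ for independent Gaussian factors, and with $4$ replaced by $2$ in Theorem 2(ii).*

For fixed $\beta<1$ the criterion is therefore sufficient. We leave open the exact criterion in that case.

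### 2.6 Applications

The statements of this section are proven in Appendix F.

**Log-concave channels –** Suppose that the density of $Y$ given $z$ is log-concave in $z$. Then $\Gamma$ is non-increasing, and (4) implies, for every regular prior,
$$\frac{\alpha_2}{\alpha_1}\ \ge\ \frac{1+c_2}{1+c_1}.\tag{5}$$
Passing from correlation $\varepsilon$ to correlation $1-\varepsilon$ thus multiplies the sample size by at least $(2-\varepsilon)/(1+\varepsilon)$. No family of such models can approach an all-or-nothing transition. The bound (5) is attained by the linear channel and $\mathcal W_\kappa$, as $\kappa\to0$ and then $\Delta\to0$.

As a special case, the hypothesis $\alpha\in D^\star$ can be deleted from the results of [XMZK25] on quadratic networks and on bilinear sequence regression with Gaussian label noise.

**Even channels –** If $\varphi(-z,A)=\varphi(z,A)$, the criterion fails. For instance, phaseless sensing of a Wishart matrix of small rank ratio always has a first-order transition.

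**Phaseless sensing with an offset –** Let $\rho=1/2$ and $\varphi(z)=(z+b)^2$. For all $\Delta$ large enough, depending on $b$, the criterion holds if $b^2>1/3$ and fails if $b^2<1/3$.

This example uses the sharp form of Theorem 1. The weaker fact that $r(\rho-\mathsf q(r))$ increases only yields uniqueness when $(\rho-q)\Psi'(q)$ is non-increasing, and this fails for $b^2<1$.

## 3 Sketch of proofs of the main results

The argument has three ingredients, whose complete proofs are in the appendices.

### 3.1 Majorization along the noiseless Dyson flow – ingredient (i)

We treat both models at once, using a set $\mathcal R$ of vectors, called roots, with weights $k_\nu>0$:

- *Symmetric model:* the roots are $e_i-e_j$ for $i<j$, with weight $1/d$.
- *Rectangular model:* the roots are $e_i\pm e_j$ for $i<j$, with weight $1/(2L)$, and the $e_i$, with weight $(L+1-d)/(2L)$.

Let $\mathcal C=\{h\in\mathbb R^d:\langle\nu,h\rangle\ge0\ \text{for all }\nu\in\mathcal R\}$. This is the cone of non-increasing vectors, which must also be non-negative in the rectangular model. For $a$ in the interior of $\mathcal C$, define
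$$U(x)=\sum_{\nu\in\mathcal R}k_\nu\log\langle\nu,x\rangle,\qquad \dot x=\nabla U(x),\quad x(0)=a,\qquad \eta(t)=x(t)-2t\,\dot x(t).$$

**Lemma 1** (Majorization). *The flow exists for all $t\ge0$. For $h\in\mathcal C$, let $N_h(t)=\langle h,a-\eta(t)\rangle$. Then:*

*(a) $\eta(t)\in\mathcal C$.*

*(b) $\langle h,x(t)\rangle$ is concave in $t$, and $N_h$ is non-negative and non-decreasing.*

*(c) $N_h(t)/t$ is non-increasing.*

Part (a) says that no gap $\langle\nu,x(t)\rangle$ grows faster than $\sqrt t$. The acceleration $\ddot x$ is a sum of inverse cubes of these gaps, which leads to (c).

### 3.2 From the flow to the posterior mean – ingredient (ii)

Let $a$ consist of the quantiles of $\mu_0$, perturbed by $O(1/d)$ so as to lie in the interior of $\mathcal C$. Then $\mathbb E|\lambda(S^\star)-a|^2=o(d)$. In the rectangular model, we give the entries of $G$ variance $1/L$ and divide squared norms by $d$ until Appendix G.

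**Lemma 2** (Spectrum of the posterior mean). *For a regular prior and $t>0$,*
$$\mathbb E\,\big|\lambda\big(\mathbb E[S^\star\mid S^\star+\sqrt t\,G]\big)-\eta(t)\big|^2=o(d).$$

For $s<t$, Lemma 1(c) with $h=\eta(s)$ and the Cauchy–Schwarz inequality give
$$|\eta(s)|\le(1-s/t)\,|a|+(s/t)\,|\eta(t)|.$$
By Lemma 2, this is the monotonicity in Theorem 1(i).

### 3.3 From denoising to sensing – ingredient (iii)

Every maximizer of $F_\alpha$ is a fixed point of (3). At any fixed point $q=\rho c^2$, the number $r=4\alpha\Psi'(q)$ satisfies
$$\mathsf c(r)=c,\qquad r\,\big(1-\mathsf c(r)\big)=4\alpha\,\Gamma(c).\tag{6}$$
In the second equation, the left side is increasing for every prior and almost constant for $\mathcal W_\kappa$. This yields Theorems 2 and 3. For Theorem 4, the lacunary activation makes $\Psi$ a staircase in $\log(\rho-q)$, while $R$ is asymptotically linear in this variable.

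## References

- [AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
- [BABP16] J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 2016.
- [BG09] F. Benaych-Georges. Rectangular random matrices, related convolution. *Probab. Theory Relat. Fields*, 2009.
- [BGN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
- [BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- [Bru91] M.-F. Bru. Wishart processes. *J. Theoret. Probab.*, 1991.
- [ETB+24] V. Erba, E. Troiani, L. Biggio, A. Maillard, L. Zdeborová. Bilinear sequence regression: a model for learning from long sequences of high-dimensional tokens. arXiv:2410.18858.
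- [GSS26] J. Garza-Vargas, N. Srivastava, Z. Stier. Finite free information inequalities. arXiv:2602.15822.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- [GWSV11] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.
- [Men17] G. Menon. The complex Burgers equation, the HCIZ integral and the Calogero–Moser system. Preprint, 2017.
- [MTM+24] A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. arXiv:2408.03733.
- [NLS26] D. T. Nguyen, Y. M. Lu, S. Sen. Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327.
- [OP83] M. Olshanetsky, A. Perelomov. Quantum integrable systems related to Lie algebras. *Phys. Rep.*, 1983.
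- [PBM24] F. Pourkamali, J. Barbier, N. Macris. Matrix inference in growing rank regimes. arXiv:2306.01412.
- [RXZ19] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
- [TEK+22] E. Troiani, V. Erba, F. Krzakala, A. Maillard, L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.
- [VW22] M. Voit, J. Woerner. Limit theorems for Bessel and Dunkl processes of large dimensions and free convolutions. *Stoch. Process. Appl.*, 2022.
- [XMZK25] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.

## A Classical definitions and remarks

**(F1) Roots.** The *simple* roots are the $e_i-e_{i+1}$, together with $e_d$ in the rectangular model. They are linearly independent, and every root is a non-negative combination of them. Reflections in roots permute $\pm\mathcal R$ and preserve the weights. The reflection in a simple root $\delta$ permutes $\mathcal R\setminus\{\delta\}$.

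**(F2) Von Neumann's inequality.** We have $\langle X,X'\rangle\le\langle\lambda(X),\lambda(X')\rangle$. Consequently $|\lambda(X)-\lambda(X')|\le\|X-X'\|$.

**(F3) Dyson's equation** [AGZ10, Section 4.3], [Bru91]. Consider a GOE Brownian motion, or a $d\times(L+1)$ matrix Brownian motion with entries of variance $t/L$, started at a matrix with spectrum $a$. Its spectrum stays in the interior of $\mathcal C$ and solves $d\lambda=\nabla U(\lambda)\,dt+\sigma\,d\mathsf B$. Here $\mathsf B$ is a standard Brownian motion in $\mathbb R^d$, and $\sigma^2\le2/d$.

**(F4) Free convolution** [AGZ10, BG09]. The spectral law of $S^\star+\sqrt t\,G$ converges in probability, in $W_2$, to a deterministic limit. When $S^\star=0$ and $t=1$, the right edge of this limit is $2$, both in the symmetric model and when $\beta=1$.

**(F5) Gaussian channels** [GSV05, GWSV11]. Let $\mathbb EX^4<\infty$ and $v_\gamma=\mathrm{Var}(X\mid\sqrt\gamma X+Z)$. Then
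$$\frac{d}{d\gamma}I(X;\sqrt\gamma X+Z)=\frac12\,\mathbb Ev_\gamma,\qquad \frac d{d\gamma}\mathbb Ev_\gamma=-\mathbb Ev_\gamma^2 .$$
These formulas also hold conditionally on side information, provided $Z$ is independent of $X$ and of that information.

## B Majorization: proof of Lemma 1

Along the flow, $U$ increases and $\frac d{dt}|x|^2=2\sum_\nu k_\nu$. This constant is $d-1$ in the symmetric model and $d$ in the rectangular one. On bounded time intervals the flow therefore stays in a compact subset of the interior of $\mathcal C$, so it exists for all times.

**The acceleration.** We recall the classical identity
$$|\nabla U(x)|^2=\sum_\nu\frac{k_\nu^2|\nu|^2}{\langle\nu,x\rangle^2}.$$
Indeed, the sum $Q(x)$ of the cross terms is invariant under reflections in roots. Let $\pi(x)=\prod_\nu\langle\nu,x\rangle$. Then $\pi Q$ is a polynomial of degree less than $\deg\pi$ that changes sign under each reflection. It is thus divisible by $\pi$, so $Q=0$. It follows that
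$$\ddot x=\frac12\nabla|\nabla U|^2=-\sum_\nu\frac{k_\nu^2|\nu|^2}{\langle\nu,x\rangle^3}\,\nu.\tag{7}$$

**Proof of (a).** By homogeneity, $\nabla^2U(x)\,x=-\nabla U(x)$. Hence
$$\dot\eta=-\dot x-2t\ddot x=\nabla^2U(x)\,\eta=-\sum_\nu k_\nu\frac{\langle\nu,\eta\rangle}{\langle\nu,x\rangle^2}\,\nu.\tag{8}$$
By (F1), the numbers $\langle\delta,\eta\rangle$, for $\delta$ simple, solve a closed linear system. A linear system with non-negative off-diagonal coefficients preserves non-negativity. Since $\eta(0)=a\in\mathcal C$, it suffices to show that $\langle\delta,\nabla^2U(x)h\rangle\ge0$ whenever $h\in\mathcal C$ and $\langle\delta,h\rangle=0$.

The root $\delta$ and the roots orthogonal to it contribute zero. Pair each other root $\nu$ satisfying $\langle\nu,\delta\rangle>0$ with its reflection $\nu'\in\mathcal R$ in $\delta$. Then
$$\langle\nu',\delta\rangle=-\langle\nu,\delta\rangle,\qquad\langle\nu',h\rangle=\langle\nu,h\rangle\ge0,\qquad0<\langle\nu',x\rangle<\langle\nu,x\rangle .$$
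The pair therefore contributes
$$k_\nu\langle\nu,h\rangle\langle\nu,\delta\rangle\big(\langle\nu',x\rangle^{-2}-\langle\nu,x\rangle^{-2}\big)\ge0.$$

**Proof of (b).** Equation (7) gives $\langle h,\ddot x\rangle\le0$. Equation (8) and part (a) give $\langle h,\dot\eta\rangle\le0$. Finally, $N_h(0)=0$.

**Proof of (c).** We have
$$\frac d{dt}\,\frac{x(t)}{\sqrt t}=-\frac{\eta(t)}{2t^{3/2}}.\tag{9}$$
By (a), each $\langle\nu,x(t)\rangle/\sqrt t$ is non-increasing. By (7), the function
$$g(t)=-t^{3/2}\langle h,\ddot x(t)\rangle=\sum_\nu k_\nu^2|\nu|^2\langle\nu,h\rangle\Big(\frac{\sqrt t}{\langle\nu,x(t)\rangle}\Big)^3$$
is then non-decreasing. Taylor's formula reads $a=x(t)-t\dot x(t)+\int_0^ts\,\ddot x(s)\,ds$, so
$$\frac{a-\eta(t)}t=\dot x(t)+\frac1t\int_0^ts\,\ddot x(s)\,ds .$$
Differentiating, and using $\int_0^ts^{-1/2}ds=2\sqrt t$, we get
$$\frac d{dt}\frac{N_h(t)}t=\frac1{t^2}\Big\langle h,\ 2t^2\ddot x(t)-\int_0^ts\,\ddot x(s)\,ds\Big\rangle=\frac1{t^2}\int_0^t\frac{g(s)-g(t)}{\sqrt s}\,ds\le0.\qquad\square$$

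We record three consequences. First, taking $h=\eta(t)$ in (b) gives $|\eta(t)|^2\le\langle a,\eta(t)\rangle$, so $|\eta(t)|\le|a|$.

Second, taking $h=e_1$, and also $h=-e_d$ in the symmetric model, shows that the entries of $\eta(t)$ lie in $[a_d,a_1]$. In the rectangular model they lie in $[0,a_1]$.

Third, (b) and (c) give, for $s<t$,
$$0\le\langle h,\eta(s)-\eta(t)\rangle\le(1-s/t)N_h(t)\le2(1-s/t)\,|h|\,|a|.\tag{10}$$

## C Proof of Theorem 1

### C.1 Proof of Lemma 2

Since $U$ is concave, Itô's formula gives $\mathbb E|\lambda(t)-x(t)|^2\le d\sigma^2t\le2t$ for the process in (F3). By (F2), replacing the initial spectrum $a$ by $\lambda(S^\star)$ costs $o(d)$ in mean square. So does deleting the extra noise column in the rectangular model. Thus
$$\mathbb E\,|\lambda(S^\star+\sqrt t\,G)-x(t)|^2=o(d).\tag{11}$$

Fix $t$ and set $y(\theta)=\theta\,x(t/\theta^2)$, so that $y'(\theta)=\eta(t/\theta^2)$. By (11), the error $E_\theta=|\lambda(\theta S^\star+\sqrt tG)-y(\theta)|$ satisfies $\mathbb EE_\theta^2=o(d)$ for each $\theta>0$. By (10), for $\varepsilon\le1/2$ and $h\in\mathcal C$,
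$$\big|\langle h,y(1\pm\varepsilon)-y(1)\rangle\mp\varepsilon\langle h,\eta(t)\rangle\big|\le C\varepsilon^2|h||a|.\tag{12}$$

Write $Y'=S^\star+\sqrt tG=\sum_i\lambda_iu_iv_i^\top$, with $v_i=u_i$ in the symmetric model, and set $\zeta_i=u_i^\top S^\star v_i$. Applying (F2) to $\sum_ih_iu_iv_i^\top$ gives, for all $h\in\mathcal C$,
$$(\theta-1)\langle h,\zeta\rangle\le\big\langle h,\lambda(\theta S^\star+\sqrt tG)-\lambda(Y')\big\rangle .$$
Take $\theta=1\pm\varepsilon$ and use (12). This yields
$$\Xi:=\sup_{h\in\mathcal C,\,|h|\le1}|\langle h,\zeta-\eta(t)\rangle|\le C\varepsilon|a|+\varepsilon^{-1}(E_{1-\varepsilon}+E_1+E_{1+\varepsilon}).$$
Since $\varepsilon$ is arbitrary, $\mathbb E\,\Xi^2=o(d)$.

The posterior mean $\hat S(Y')$ is equivariant. It is therefore fixed by each sign change $(u_i,v_i)\mapsto(-u_i,-v_i)$, and so equals $\sum_i\hat\eta_iu_iv_i^\top$ with $\hat\eta=\mathbb E[\zeta\mid Y']$.

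It is also the gradient of a convex log-partition function, so
$$\langle\hat S(Y')-\hat S(Y''),Y'-Y''\rangle\ge0\quad\text{for all }Y''.$$
Let $Y''$ be obtained from $Y'$ by reflecting $(\lambda_i)$ in a root $\nu$. This matrix lies in the orbit of $Y'$, so equivariance gives $\langle\nu,\hat\eta\rangle\langle\nu,\lambda(Y')\rangle\ge0$. Hence $\hat\eta\in\mathcal C$ almost surely, that is, $\hat\eta=\lambda(\hat S)$.

Both $\hat\eta$ and $\eta(t)$ lie in $\mathcal C$ and are functions of $Y'$. Therefore
$$\mathbb E|\hat\eta-\eta(t)|^2=\mathbb E\langle\hat\eta-\eta(t),\zeta-\eta(t)\rangle\le\mathbb E\big[(|\hat\eta|+|\eta(t)|)\,\Xi\big]=o(d).\qquad\square$$

### C.2 Passing to the limit

View vectors as step functions on $(0,1)$. Let $\mathcal C_\infty\subset L^2(0,1)$ be the cone of non-increasing functions, also non-negative in the rectangular model. Averaging an element of $\mathcal C_\infty$ over the $d$ cells gives an element of $\mathcal C$.

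By (11) and (F4), $x(t)$ converges in $L^2$ to some $x_t$. From now on $a$ denotes the limit $x_0$. By (12), $\langle h,\eta(t)\rangle$ then converges for each $h\in\mathcal C_\infty$.

The functions $\eta(t)$ are monotone and uniformly bounded, hence precompact in $L^2$. Since $\mathcal C_\infty$ spans a dense subspace, they converge to some $\eta_t\in\mathcal C_\infty$. Lemma 1, its consequences and the integrated form of (9) all pass to the limit. Moreover,
$$\mathsf q(1/t)=\|\eta_t\|_2^2,\qquad\|x_t\|_2^2=\rho+t,$$
and $\int x_t=\int a$ in the symmetric model.

### C.3 Proof of part (i)

The function $\mathsf q$ is non-decreasing because adding noise cannot help. Using the observation itself as an estimator gives $\rho-\mathsf q(r)\le1/r$.

For $s<t$, let $p=(1-s/t)a+(s/t)\eta_t$. Lemma 1(c) with $h=\eta_s$ gives $\langle\eta_s,p-\eta_s\rangle\ge0$. Hence
$$\|\eta_s\|_2^2+\|p-\eta_s\|_2^2\le\|p\|_2^2\le\big((1-s/t)\sqrt\rho+(s/t)\|\eta_t\|_2\big)^2.\tag{13}$$
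So $(\sqrt\rho-\|\eta_t\|_2)/t$ is non-increasing in $t$, which means that $r(1-\mathsf c(r))$ is non-decreasing in $r$. Together with the monotonicity of $\mathsf c$, this implies continuity.

Suppose that $(\sqrt\rho-\|\eta_s\|_2)/s$ is constant for $s$ in an interval $[s_0,t]$. Then (13) forces $\eta_s=a-sb$ on this interval, where $b=(a-\eta_t)/t$. Integrating (9) gives
$$x_s=a+\sqrt s\,w+sb$$
for some $w\in L^2$. The identity $\|x_s\|_2^2=\rho+s$ is polynomial in $\sqrt s$. It forces $b=0$, $\|w\|_2=1$ and $\langle a,w\rangle=0$.

Since $b=0$, we have $N_h(t)=0$ for all $h$. Lemma 1(b) and (c) then give $\eta_s=a$ for all $s>0$. Hence $x_s=a+\sqrt s\,w$ for all $s$, and letting $s\to\infty$ shows that $w\in\mathcal C_\infty$.

In the symmetric model, $a$ and $w$ are non-constant non-increasing functions with $\int w=0$. Chebyshev's integral inequality gives $\langle a,w\rangle>0$. In the rectangular model, they are non-zero, non-negative and non-increasing, so again $\langle a,w\rangle>0$. This contradiction proves strict monotonicity. $\square$

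### C.4 Proof of part (ii)

The argument covers both the symmetric model and the rectangular model with $\beta=1$. Rescale the prior to $BB^\top/d$ or $B_1B_2^\top/d$. Then $a$ vanishes on $(\kappa,1)$ and takes values in $[1-\varepsilon,1+\varepsilon]$ on $(0,\kappa)$, where $\varepsilon=O(\sqrt\kappa)$. In particular, $\|a\|_2^2\sim\kappa$.

Let $c_\kappa(t)=\|\eta_t\|_2/\|a\|_2$. These functions are monotone, so it suffices to prove that $c_\kappa(t)\to1-t$ for $t\in(0,1)$.

Let $h=\kappa^{-1}\mathbf 1_{(0,\kappa)}$ and $M(t)=\langle h,x_t\rangle$. This function is concave. At finite $d$, let $m\sim\kappa d$ be the number of entries of $a$ close to $1$. In $\sum_{i\le m}\partial_iU(a)$, the roots $e_i-e_j$ with $i,j\le m$ contribute zero. Bounding the other terms gives
$$\frac1m\sum_{i\le m}\partial_iU(a)\le\frac1{1-\varepsilon}+o(1).$$
By concavity, $M(t)\le1+\varepsilon+t/(1-\varepsilon)$.

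For the lower bound, $M(0)\ge1-\varepsilon$. Next, apply (F2) to $S^\star+G$ and the matrix $\sum_{i\le m}u_iv_i^\top$ built from the top $m$ directions of $G$. The signal contributes a term with non-negative mean. So $M(1)$ is at least the average of the top fraction $\kappa$ of the limiting spectrum of $G$, and this average tends to $2$ by (F4).

By concavity, $M(t)\to1+t$ on $[0,1]$, and hence $M'(t)\to1$ on $(0,1)$. Therefore
$$\langle h,\eta_t\rangle=M(t)-2tM'(t)\longrightarrow1-t .$$
The Cauchy–Schwarz inequality gives $\liminf c_\kappa(t)\ge1-t$.

Conversely, $\eta_t\ge0$, so
$$\|\eta_t\|_2^2\le\langle a,\eta_t\rangle\le(1+\varepsilon)\kappa\langle h,\eta_t\rangle .$$
Thus $\limsup c_\kappa(t)\le\sqrt{1-t}$. For $s<t<1$, part (i) gives $1-c_\kappa(s)\ge(s/t)(1-c_\kappa(t))$. Letting $\kappa\to0$ and then $t\uparrow1$ yields $\limsup c_\kappa(s)\le1-s$. $\square$

## D Proofs of Theorems 2 and 3

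### D.1 The variational problem

The next two lemmas are close to standard facts from [BKM+19].

**Lemma 3.** *The function $\Psi$ is bounded. On $[0,\rho)$ it is convex, and $\Psi'(q)>0$ for $q>0$. With $\chi=1-\mathrm{Var}(W\mid Y,V)$,*
$$\Psi'(q)=\frac{\mathbb E\chi}{2(\rho-q)},\qquad\Psi''(q)=\frac{\mathbb E\chi^2}{2(\rho-q)^2}.\tag{14}$$

*Proof.* We have
$$\Psi(q)-\Psi(0)=I(Y;V)=I(z;V)-I(z;V\mid Y).$$
This is at most $I(Y;z)\le\frac12\log(1+\mathbb E\varphi^2/\Delta)$.

The variable $V$ is a Gaussian observation of $z/\sqrt{2\rho}$ with signal-to-noise ratio $\gamma=q/(\rho-q)$. The conditional variance of $z/\sqrt{2\rho}$ is $1-q/\rho$ given $V$, and $(1-q/\rho)(1-\chi)$ given $(Y,V)$. So (F5) and the chain rule give (14). Note also that $\mathbb E\chi=\mathbb E\big[\mathbb E[W\mid Y,V]^2\big]\ge0$.

If $\Psi'(q)=0$ for some $q>0$, then $I(Y;V)=0$ at that $q$. For every bounded $f$, all non-constant Hermite coefficients of $\mathbb E[f(Y)\mid z]$ then vanish. This contradicts informativeness. $\square$

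By Theorem 1(i), $\rho-\mathsf q(r)\ge C^{-1}/r$ for $r\ge1$. Hence $R(q)\to R(\rho)=\infty$ as $q\uparrow\rho$. On $[0,\rho)$, the function $R$ is finite, convex and continuous, and it vanishes exactly on $[0,\mathsf q(0)]$. In particular, $F_\alpha$ has maximizers, and they lie in $[0,\rho)$.

**Lemma 4.**

*(a) Every local maximizer of $F_\alpha$ in $[0,\rho)$ is a fixed point of (3).*

*(b) If $\alpha_1<\alpha_2$ and $q_i$ maximizes $F_{\alpha_i}$, then $q_1\le q_2$.*

*(c) The set of maximizers has a closed graph as a function of $\alpha$. Maximizers tend to $\mathsf q(0)$ as $\alpha\to0$, and to $\rho$ as $\alpha\to\infty$.*

*Proof.* (a) Let $q$ be a local maximizer and $r=4\alpha\Psi'(q)$. For $q'$ near $q$,
$$R(q')-R(q)\ge\alpha\big(\Psi(q')-\Psi(q)\big)\ge\tfrac r4(q'-q).$$
Since $R$ is convex, the outer inequality holds for all $q'\in[0,\rho)$. Take $q'=\mathsf q(r)$, for which the supremum in (2) is attained at $r$. We get $R(q)\le\frac14\int_0^r(q-\mathsf q)$, so the supremum defining $R(q)$ is attained at $r$ too.

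If $r>0$, this gives $\mathsf q(r)=q$. If $r=0$, then $q=0$ by Lemma 3. In that case $\mathsf q(0)=0$, since otherwise $F_\alpha=\alpha\Psi$ would be strictly increasing near $0$.

(b) Adding the two optimality inequalities gives $(\alpha_2-\alpha_1)(\Psi(q_2)-\Psi(q_1))\ge0$, and $\Psi$ is strictly increasing.

(c) For bounded $\alpha$, maximizers stay in a compact subset of $[0,\rho)$, on which $F$ is jointly continuous. This gives the closed graph.

A maximizer $q$ satisfies $q\ge\mathsf q(0)$ and $R(q)\le C\alpha$, which gives the first limit. For $q_1<q_2<\rho$ and large $\alpha$, we have $F_\alpha(q_2)>\alpha\Psi(q_1)\ge\sup_{[0,q_1]}F_\alpha$, which gives the second. $\square$

### D.2 Conclusion of the proofs

*Proof of Theorem 2(i).* Lemma 4(b) gives $c_1\le c_2$. Since $\Psi$ is convex, the numbers $r_i=4\alpha_i\Psi'(\rho c_i^2)$ satisfy $r_1\le r_2$. Now (4) follows from Lemma 4(a), equation (6) and Theorem 1(i). $\square$

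*Proof of Theorem 3(i).* Suppose that $\rho c_1^2<\rho c_2^2$ are two fixed points in $[0,\rho)$ for the same $\alpha$. Then $r_1<r_2$. Equation (6) and Theorem 1(i) give $\Gamma(c_1)<\Gamma(c_2)$, a contradiction.

So the fixed point is unique. By Lemma 4, it is the unique maximizer and depends continuously on $\alpha$. The map in (3) is continuous and non-decreasing. Its iterates from $0$ therefore increase to its smallest fixed point, which is $q^\star(\alpha)$. $\square$

*Proof of Theorem 2(ii).* Theorem 1(ii) implies that $\mathsf c(0)\to0$ as $\kappa\to0$. It also implies that any solution of $\mathsf c(r)=c$ satisfies $\rho r/\kappa\to1/(1-c)$. By (6), for any channel,
$$\text{if }\rho c^2\text{ is a fixed point for }(\mathcal W_\kappa,\alpha_\kappa),\quad\text{then}\quad\frac{\alpha_\kappa}\kappa\to\frac1{4\rho\,\Gamma(c)}.\tag{15}$$
When $\Gamma$ is non-increasing, $q^\star$ is continuous and takes every value in $(\mathsf q(0),\rho)$. So $\alpha_\kappa$ exists for small $\kappa$. $\square$

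*Proof of Theorem 3(ii).* Since $\Gamma$ is continuous, there are $0<c_1<c_2<1$ with $\Gamma(c_1)<\Gamma(c_2)$. Take $\kappa$ small.

Suppose that $\rho c_1^2$ and $\rho c_2^2$ were maximizers at $\alpha_1$ and $\alpha_2$ respectively. Then (15) would give $\alpha_1>\alpha_2$, contradicting Lemma 4(b). So one of these two values, call it $\bar q$, is never a maximizer. Also $\bar q>\mathsf q(0)$.

Consider the set of $\alpha$ having a maximizer $\le\bar q$, and the set of $\alpha$ having a maximizer $\ge\bar q$. By Lemma 4(c), both are closed and non-empty, and they cover $(0,\infty)$. They therefore share a point $\alpha_0$, at which there are maximizers $q_-<\bar q<q_+$. In particular, $\alpha_0\notin D^\star$.

For $\alpha$ slightly above $\alpha_0$, we still have $F_\alpha(q_-)>F_\alpha(\bar q)$. So $F_\alpha$ has a local maximizer in $[0,\bar q)$. It is a fixed point by Lemma 4(a), and the iterates (3) cannot pass it. All global maximizers are at least $q_+$ by Lemma 4(b). $\square$

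## E Proof of Theorem 4

**The prior term.** By Theorem 1(i), the function
$$r\big(\rho-\mathsf q(r)\big)=\rho\,r\big(1-\mathsf c(r)\big)\big(1+\mathsf c(r)\big)$$
increases to a limit $\delta\in(0,1]$. For almost every $q>\mathsf q(0)$, we have $R'(q)=r/4$ where $\mathsf q(r)=q$. Hence
$$R(\rho-s)-R(\rho-2s)\longrightarrow\tfrac\delta4\log2\qquad(s\downarrow0).\tag{16}$$

**The channel term.** Let $J(s)=\Psi(\rho)-\Psi(\rho-s)$. This equals $I(W;Y\mid V)$ at $q=\rho-s$. Put $N_k=4^{k^2}$, fix $\sigma>0$, and take $s=\sigma/N_k^2$. Write $z=\omega+\sqrt{2s}\,W$ with $\omega=\sqrt{2q}\,V$. Then
$$\varphi(z)=\sum_{j<k}N_j^{-1/2}\cos(N_j\omega)+N_k^{-1/2}X_k,$$
where
$$|X_k-\cos(N_kz)|\le\sqrt{2\sigma}\,|W|\sum_{j<k}2^{j^2-k^2}+\sum_{j>k}2^{k^2-j^2}=o(1)(1+|W|).$$
Since $\mathbb E[\cos(N_kz)\mid V]=e^{-\sigma}\cos(N_k\omega)$, we obtain
$$\mathbb E\,\mathrm{Var}(X_k\mid V)\to\tfrac12(1-e^{-2\sigma}).$$

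Given $V$, the output $Y$ is a Gaussian observation of $X_k$ with signal-to-noise ratio $1/(\Delta N_k)$. The fourth moments of $X_k$ are bounded, so (F5) gives
$$J(\sigma/N_k^2)=\frac{1-e^{-2\sigma}+o(1)}{4\Delta N_k}.$$
With $s_k=N_k^{-2}$, it follows that
$$\frac{J(s_k)-J(s_k/2)}{J(2s_k)-J(s_k)}\longrightarrow\frac{e^{-1}-e^{-2}}{e^{-2}-e^{-4}}=\frac{e^2}{e+1}>1.\tag{17}$$

**Conclusion.** Suppose that $D^\star$ contains a half-line. By Lemma 4(c), $q^\star$ is continuous there and tends to $\rho$. For large $k$, the point $\rho-s_k$ therefore maximizes some $F_{\alpha_k}$. Comparing it with $\rho-s_k/2$ and $\rho-2s_k$ gives
$$\alpha_k\big(J(s_k)-J(s_k/2)\big)\le R(\rho-s_k/2)-R(\rho-s_k),$$
$$\alpha_k\big(J(2s_k)-J(s_k)\big)\ge R(\rho-s_k)-R(\rho-2s_k).$$
By (16), the ratio in (17) is then at most $1+o(1)$, a contradiction. $\square$

## F Proofs for the applications

**Log-concave channels.** The posterior of $W$ is a standard Gaussian multiplied by a log-concave function. The Brascamp–Lieb variance inequality gives $\chi\in[0,1]$. By (14), $(\rho-q)\Psi''\le\Psi'$, so $(\rho-q)\Psi'(q)$ is non-increasing.

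Equivalently, $(1+c)\Gamma(c)$ is non-increasing. This implies the criterion, and together with (4) it gives (5). For the linear channel,
$$\Gamma(c)=\frac{1-c}{\Delta+2\rho(1-c^2)}\longrightarrow\frac1{2\rho(1+c)}\qquad(\Delta\to0).$$
Sharpness follows from Theorem 2(ii).

**Even channels.** At $q=0$, symmetry gives $\mathbb E[W\mid Y,V]=0$, so $\Gamma(0)=0$. On the other hand, $\Gamma>0$ on $(0,1)$ by Lemma 3.

**Phaseless sensing with an offset.** Put $x=2q\in[0,1)$, and let $\langle\cdot\rangle$ denote expectation given $(Y,V)$. Let $\ell(z)=-(Y-\varphi(z))^2/(2\Delta)$. Gaussian integration by parts in (14) gives
$$\Psi'=\mathbb E\langle\ell'\rangle^2,\qquad\Psi''=2\,\mathbb E\big(\langle\ell''\rangle+\langle\ell'^2\rangle-\langle\ell'\rangle^2\big)^2.$$
With $\tilde Y=Y/\sqrt\Delta$, it follows that, uniformly in $x$,
$$\Delta\Psi'=\mathbb E\langle\tilde Y\varphi'(z)\rangle^2+O(\Delta^{-1/2}),\qquad\Delta\Psi''=2\,\mathbb E\langle\tilde Y\varphi''(z)\rangle^2+O(\Delta^{-1/2}).$$
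Since $\varphi''=2$, the second quantity tends to $8$.

For the first quantity, use $\mathbb E\langle f\rangle^2=\sup_g\mathbb E[2fg-g^2]$, where $g$ ranges over functions of $(\tilde Y,V)$. The law of $(V,W,\tilde Y)$ is within $O(\Delta^{-1/2})$ in total variation of the law of $(V,W,Z)$.

Truncating $f=\tilde Y\varphi'(z)$ at level $K$ costs $O(1/K)$, because its fourth moment is bounded. One may then restrict to $|g|\le K$, so changing the law costs $O(K^2\Delta^{-1/2})$. Hence, uniformly in $x$,
$$\Delta\Psi'\longrightarrow\mathbb E\big[\mathbb E[\varphi'(z)\mid V]^2\big]=4(b^2+x).$$

Therefore, uniformly in $c\in[0,1)$,
$$\Delta\Gamma'(c)=-\Delta\Psi'+c(1-c)\,\Delta\Psi''\longrightarrow4(2c-3c^2-b^2).$$
The maximum of this limit is $4(1/3-b^2)$, which proves the threshold. Finally, the derivative of $\Delta(\rho-q)\Psi'(q)$ at $q=0$ tends to $4(1-b^2)$, which is positive for $b^2<1$. $\square$

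## G The rectangular setting: proof of Theorem 5

Appendices B and C cover the rectangular model, with Section C.4 restricted to $\beta=1$. The normalization used there differs from that of Section 2.5 by constant factors, which equal $1$ when $\beta=1$. These factors rescale $r$ and multiply $\mathsf q$ and $\rho$ by the same constant, so Theorem 1 is unaffected.

Appendices D and E use the prior only through Theorem 1. They apply with $4$ replaced by $2$ in (2), (3), (6), (15) and (16). The scalar channel becomes $z=\sqrt q\,V+\sqrt{\rho-q}\,W$. This leaves (14) unchanged, and in Appendix E it only doubles the scales $s$ and $s_k$. $\square$
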